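\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{An Inverse Game Problem for Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an inverse problem for the game of Wang, Yang and Yu, in which two players with bounded controls steer a heat equation with a bounded potential $a(x,t)$ towards different terminal targets. We prove that the set of target pairs for which the first player hits the target at equilibrium determines the horizon, both control bounds, both control regions (up to null sets), and the terminal state produced by every pair of controls. It also determines $a$ in the control regions and in the interior regions that they enclose. On an interval, it determines every bounded potential if and only if the midpoint lies in the closed convex hull of the control regions.
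\end{abstract}

\section{Introduction}

Fix a bounded domain $\Omega\subseteq\R^d$, $d\geq1$, of class $C^2$. All functions are real-valued. We write $H\triangleq L^2(\Omega)$, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. By a \emph{game} we mean a list
\[
\mathcal G=(T,a,\omega_1,\omega_2,M_1,M_2,y_0),
\]
where $T,M_1,M_2>0$, $a\in L^\infty(\Omega\times(0,T))$, $y_0\in H$, and $\omega_1,\omega_2$ are disjoint nonempty open subsets of $\Omega$. Its state $y(\cdot;u_1,u_2)$ solves
\begin{equation}\label{state}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y+a(x,t)y=\chi_{\omega_1}u_1+\chi_{\omega_2}u_2&\mbox{in}&\Omega\times (0,T),\\
y=0&\mbox{on}&\partial\Omega\times (0,T),\\
y(0)=y_0&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
Given two targets $y_1\neq y_2$ in $H$, player $i$ chooses a control in
\[
\mathcal U_i\triangleq\{u\in L^\infty(0,T;H):\|u(t)\|\leq M_i\ \mbox{for a.e. }t\}
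\]
and wishes to minimize $J_i(u_1,u_2)\triangleq\|y(T;u_1,u_2)-y_i\|$. A pair in $\mathcal U_1\times\mathcal U_2$ is a Nash equilibrium if neither player gains by deviating alone.

This game is due to Wang, Yang and Yu \cite{WYY}. They proved that a Nash equilibrium exists, and that in each equilibrium at least one control is bang-bang. Their argument applies to any player who misses the target, so the alternative arises only because a player may \emph{win}, that is, hit the target exactly. For given targets, all equilibria have the same terminal state (see Step 1 in Section 2). We call it the \emph{outcome}, denote it by $Y(y_1,y_2)$, and define the \emph{winning set} of the first player by
\[
\mathcal W\triangleq\{(y_1,y_2)\in H\times H:\ y_1\neq y_2,\ Y(y_1,y_2)=y_1\}.
\]
We ask the following question.\\

{\bf(IP)}\;\;Can the game $\mathcal G$ be recovered from $\mathcal W$?\\

Think of a spectator who knows only $\Omega$ and is told, for each pair of targets, whether the first player won. The spectator sees no control and no intermediate state, and does not know how long the game lasts. Yet one of the unknowns is an arbitrary bounded function of space and time.

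Objects attached to a second game $\wt{\mathcal G}$ on $\Omega$ carry a tilde. We denote by $\omega$ the interior of $\overline{\omega_1\cup\omega_2}$. Our first result describes exactly the information contained in $\mathcal W$.

\begin{Theorem}\label{T1}
For any two games, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\mathcal W=\wt{\mathcal W}$;
\item[(ii)] $Y=\wt Y$ on some nonempty open set of target pairs;
\item[(iii)] $T=\wt T$, $M_i=\wt M_i$ and $\chi_{\omega_i}=\chi_{\wt\omega_i}$ a.e. for $i=1,2$, and
\[
y(T;u_1,u_2)=\wt y(T;u_1,u_2)\quad\mbox{for all }u_1,u_2\in L^2(0,T;H).
\]
\end{itemize}
When they hold, $a=\wt a$ a.e. in $\omega\times(0,T)$. If in addition $a$ and $\wt a$ are independent of $t$, then $a=\wt a$ a.e. in $\Omega$ and $y_0=\wt y_0$.
\end{Theorem}

We call such games \emph{indistinguishable}. By (iii), they have the same Nash equilibria for all targets.

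Work on inverse dynamic games mostly seeks the cost functionals from observed equilibrium strategies or trajectories (see \cite{Molloy} and \cite{Ren}). Closer to Theorem~\ref{T1} is the identification of finite-dimensional time-invariant linear systems from their reachable sets, studied by H\'ajek \cite{Hajek}, Hautus and Olsder \cite{HO}, and Shafa, Dong and Ornik \cite{SDO}. The rigidity of $p$-norm isometries for $p\neq2$ is already used in \cite{HO}. We use it through the equimeasurability theorem of Plotkin, Rudin and Hardin (see \cite{Rudin} and \cite{Hardin}). Here the system is infinite-dimensional and time-varying, and the data give its reachable set at a single, unknown time. The main new step is to separate the contributions of the different times to this set by means of Gaussian measures.\\

Our second result recovers a time-dependent potential in places where neither player acts.

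\begin{Theorem}\label{T2}
Let $d\geq2$ and let $\mathcal G$ and $\wt{\mathcal G}$ be indistinguishable. If $D$ is an open set with $\overline D\subseteq\Omega$ and $\partial D\subseteq\omega$, then $a=\wt a$ a.e. in $D\times(0,T)$. In particular, if $\Omega\setminus\omega$ is compact, then $a=\wt a$ a.e. in $\Omega\times(0,T)$ and $y_0=\wt y_0$.
\end{Theorem}

Our third result gives a sharp answer to {\bf(IP)} on an interval.

\begin{Theorem}\label{T3}
Let $\Omega=(0,L)$, $l_-\triangleq\inf\omega$ and $l_+\triangleq\sup\omega$.
\begin{itemize}
\item[(i)] If $\mathcal G$ and $\wt{\mathcal G}$ are indistinguishable, then $a=\wt a$ a.e. in $(l_-,l_+)\times(0,T)$. If moreover
\begin{equation}\label{mid}
l_-\leq L/2\leq l_+,
\end{equation}
then $a=\wt a$ a.e. in $\Omega\times(0,T)$ and $y_0=\wt y_0$.
\item[(ii)] If (\ref{mid}) fails, then for each $T>0$ there is a nonzero $\wt a\in C^\infty([0,L]\times[0,T])$ so that, for all $M_1,M_2$ and $y_0$, the games with potentials $0$ and $\wt a$, and otherwise equal data, are indistinguishable.
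\end{itemize}
\end{Theorem}

Thus two players on opposite sides of the midpoint reveal the whole potential, however small their regions are.

Time-dependent potentials are usually recovered from lateral boundary measurements (see \cite{Isakov} and the discussion of partial data in \cite{FKU}). Alberola, Aroua and Caro \cite{AAC} recovered super-exponentially decaying potentials on $\R^d$, $d\geq2$, from the initial-to-final map. In those settings exponentially growing solutions are available. Our data give only the values in $\omega$ of solutions with zero source and zero boundary values. Unforced solutions were used by Feizmohammadi and Krupchyk \cite{FK} to recover time-independent potentials, even from one generic solution, under geometric conditions. The midpoint is a familiar threshold for time-independent potentials with incomplete spectral data (see \cite{HL} and \cite{Suzuki}). In our problem it is caused by the time dependence, as the last assertion of Theorem~\ref{T1} shows.

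The proofs of Theorems~\ref{T2} and \ref{T3} adapt the idea of a transmutation kernel. Such kernels were constructed by Colton \cite{Colton} for potentials analytic in time, but they need not exist in general (see \cite{Kannai}). We obtain a regularized kernel from observability, with no regularity assumption on the potentials. The example in Theorem~\ref{T3} uses the dressing method of Zakharov and Shabat \cite{ZS}. For $d\geq2$ and general control regions, we do not decide whether a time-dependent potential is determined everywhere.

Sections 2, 3 and 4 are devoted to Theorems~\ref{T1}, \ref{T2} and \ref{T3}, in this order.

\section{Determination of the rules}

We reverse time. Put $b(x,t)\triangleq a(x,T-t)$, let $S(t,s)$ be the evolution operator of $\partial_t-\Delta+b$ with the Dirichlet condition, and write $S(t)\triangleq S(t,0)$. Then
\begin{equation}\label{duh}
y(T;u_1,u_2)=y^\circ+v_1+v_2,
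\end{equation}
where
\[
y^\circ\triangleq S(T)^*y_0,\qquad v_i\triangleq\int_0^TS(t)^*\chi_{\omega_i}u_i(T-t)\dd t.
\]
The next lemma collects known facts. Part (i) follows from the comparison principle and parabolic regularity. For (ii) see \cite{PWZ} and \cite{BT}, and for (iii) see \cite{FI}.

\begin{Lemma}\label{known}
Let $0\leq s<t\leq T$ and let $O\subseteq\Omega$ be open and nonempty.
\begin{itemize}
\item[(i)] The kernel of $S(t,s)$ lies between $e^{-\|b\|_\infty(t-s)}$ and $e^{\|b\|_\infty(t-s)}$ times the Dirichlet heat kernel at time $t-s$. In particular, $S(t,s)$ is Hilbert--Schmidt. Its range consists of continuous functions. The map $f\mapsto S(\cdot,s)f$ is bounded from $H$ into $H^1(t,T;H)\cap L^2(t,T;H^2\cap H_0^1(\Omega))$, and from $H_0^1(\Omega)$ into $H^1(s,T;H)$.
\item[(ii)] If $S(t,s)f=0$ in $O$, then $f=0$.
\item[(iii)] There is $C>0$ so that $\|S(t,s)f\|^2\leq C\int_s^t\|\chi_OS(r,s)f\|^2\dd r$ for all $f\in H$.
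\end{itemize}
\end{Lemma}

The adjoints are evolution operators of the same type, so each $S(t,s)$ is injective and has dense range. We also need the following case of the equimeasurability theorem \cite{Rudin,Hardin}, whose short proof we recall.

\begin{Lemma}\label{equi}
Let $\mu,\wt\mu$ be finite Borel measures on $H$ with
$\int|\la\xi,f\ra|\dd\mu=\int|\la\xi,f\ra|\dd\wt\mu<\infty$ for all $f\in H$. If $\Theta$ is a bounded Borel function with $\Theta(c\xi)=\Theta(\xi)$ for all $c\neq0$, then
\[
\int\Theta(\xi)|\la\xi,f\ra|\dd\mu=\int\Theta(\xi)|\la\xi,f\ra|\dd\wt\mu\quad\mbox{for all }f\in H.
\]
\end{Lemma}

\begin{proof}
Let $\nu$ be the image of $|\la\xi,f\ra|\mu$ under $\xi\mapsto\xi/\la\xi,f\ra$. For $g\in H$ and $r\in\R$,
\[
\int|\la\xi,g-rf\ra|\dd\mu=\int|\la\xi,g\ra-r|\dd\nu+\int_{\{\la\xi,f\ra=0\}}|\la\xi,g\ra|\dd\mu.
\]
The second distributional derivative in $r$ is twice the image of $\nu$ under $\la\cdot,g\ra$. Hence $\nu$ and $\wt\nu$ have the same Fourier transform, and so they are equal. Now integrate $\Theta$ against them.
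\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Clearly (iii) implies (i) and (ii). The converse implications take six steps.\\

Step 1. We describe the equilibria.

Let $R_i$ be the set of the vectors $v_i$ in (\ref{duh}) with $u_i\in\mathcal U_i$. It is convex and symmetric about $0$. It is also compact, since $u_i\mapsto v_i$ takes weakly star convergent sequences to strongly convergent ones. Its support function is
\[
h_i(f)\triangleq\max_{v\in R_i}\la f,v\ra=M_i\int_0^T\|\chi_{\omega_i}S(t)f\|\dd t.
\]
By Lemma~\ref{known}(ii), for $f\neq0$ the maximum is attained only at
\[
\rho_i(f)\triangleq M_i\int_0^T\frac{S(t)^*\chi_{\omega_i}S(t)f}{\|\chi_{\omega_i}S(t)f\|}\dd t.
\]
The map $\rho_i$ is odd and continuous on $H\setminus\{0\}$. A best reply is a projection onto a convex set. Hence an admissible pair with terminal state $Y=y^\circ+v_1+v_2$ is a Nash equilibrium if and only if
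\begin{equation}\label{nash}
\la y_i-Y,v_i\ra=h_i(y_i-Y),\quad i=1,2.
\end{equation}
If $v_i'$ and $Y'$ belong to another equilibrium, then (\ref{nash}) gives $\la Y'-Y,v_i-v_i'\ra\geq0$. Summing over $i$ yields $Y=Y'$, so the outcome is well defined.\\

Step 2. We show that each of (i) and (ii) implies
\begin{equation}\label{supp}
y^\circ=\wt y^\circ,\qquad h_1=\wt h_1,\qquad h_2=\wt h_2.
\end{equation}

By (\ref{nash}), for each $f\neq0$,
\[
\{y_1:(y_1,y_1+f)\in\mathcal W\}=y^\circ+\rho_2(f)+R_1.
\]
A nonempty bounded set has at most one center of symmetry. Thus (i) gives $R_1=\wt R_1$ and $y^\circ+\rho_2(f)=\wt y^\circ+\wt\rho_2(f)$. Replacing $f$ by $-f$, we get $y^\circ=\wt y^\circ$ and $\rho_2=\wt\rho_2$. Since $h_i(f)=\la f,\rho_i(f)\ra$, (\ref{supp}) follows.

Now suppose that $Y=\wt Y$ on a nonempty open set $\mathcal O$. For $f_1,f_2\neq0$ put $\Psi(f_1,f_2)\triangleq y^\circ+\rho_1(f_1)+\rho_2(f_2)$. The set $\mathcal O'$ of such pairs with $(\Psi+f_1,\Psi+f_2)\in\mathcal O$ is open. It is nonempty: choose $(y_1,y_2)\in\mathcal O$ with both targets outside the compact set $y^\circ+R_1+R_2$, and take $f_i=y_i-Y(y_1,y_2)$. On $\mathcal O'$, (\ref{nash}) shows that $Y(\Psi+f_1,\Psi+f_2)=\Psi$. The same is then true of $\wt Y$, and (\ref{nash}) for $\wt{\mathcal G}$ gives $\Psi=\wt\Psi$ on $\mathcal O'$.

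Let $\mathcal V$ consist of those $f$ whose restrictions to $\omega_1,\omega_2,\wt\omega_1,\wt\omega_2$ are all nonzero. As the complement of four closed subspaces of infinite codimension, it is open, dense, connected and symmetric. Near each point of $\mathcal V$, the quadratic forms $\|\chi_{\omega_i}S(t)f\|^2$ are bounded away from zero, uniformly in $t\in[0,T]$. So $\rho_i$, and likewise $\wt\rho_i$, is real analytic on $\mathcal V$. Hence $\Psi=\wt\Psi$ on $\mathcal V\times\mathcal V$. Changing the signs of $f_1$ and $f_2$, we again obtain (\ref{supp}).\\

In Steps 3--5 we fix $i$ and write $M=M_i$, $\chi=\chi_{\omega_i}$ and $n_t(f)\triangleq\|\chi S(t)f\|$. By (\ref{supp}),
\begin{equation}\label{norms}
M\int_0^Tn_t(f)\dd t=\wt M\int_0^{\wt T}\wt n_s(f)\dd s\quad\mbox{for all }f\in H.
\end{equation}

Step 3. We attach to each time a Gaussian measure whose samples reveal that time.

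Let $\{e_j\}$ be an orthonormal basis of $L^2(\omega_i)\subseteq H$, and let $\{g_j\}$ be independent standard Gaussian variables. For $t\in(0,T]$ let $\mu_t$ be the law of $\sum_jg_jS(t)^*e_j$. The series converges almost surely in $H$, and $\mu_t$ is weakly continuous in $t$, because $S(t)$ is continuous in the Hilbert--Schmidt norm. Under $\mu_t$, the variable $\la\xi,f\ra$ is centered Gaussian with variance $n_t(f)^2$.

The subspaces $V_r\triangleq S(r)^*H$ decrease with $r$. They are Borel, since $V_0=H$ and $V_r$ is $\sigma$-compact for $r>0$. Hence
\[
\tau(\xi)\triangleq\sup\{r\in[0,T]:\xi\in V_r\}
\]
is a Borel function, and $\tau(c\xi)=\tau(\xi)$ for $c\neq0$. We claim that
\begin{equation}\label{age}
\tau=t\quad\mu_t\mbox{-almost surely}.
\end{equation}
If $r<t$, the series equals $S(r)^*\sum_jg_jS(t,r)^*e_j$, so $\mu_t(V_r)=1$. Next, choose $f_j$ with $\|S(t)f_j-e_j\|\to0$. Since $e_j\to0$ weakly, $\la\xi,f_j\ra\to0$ for every $\xi\in V_t$. On the other hand, $n_t(f_j)\to1$. Thus for every $\delta>0$,
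\[
\mu_t(V_t)\leq\liminf_{j\to\infty}\mu_t\{|\la\xi,f_j\ra|\leq\delta\}\leq\delta.
\]
This proves (\ref{age}).

It follows that $n_t$ and $n_{t'}$ are not proportional when $t<t'$. Indeed, for $t>0$ proportionality would make $\mu_{t'}$ a dilation of $\mu_t$, contrary to (\ref{age}). For $t=0$ we have $n_0(e_j)=1$, whereas $n_{t'}(e_j)\to0$. For the same reason, $n_0$ is not proportional to $\wt n_s$ for any $s>0$.\\

Step 4. We find an increasing $C^1$ diffeomorphism $\sigma:[0,T]\to[0,\wt T]$ so that
\begin{equation}\label{prop}
Mn_t(f)=\wt M\sigma'(t)\,\wt n_{\sigma(t)}(f)\quad\mbox{for all }t\in[0,T]\mbox{ and }f\in H.
\end{equation}

By Kallianpur's zero--one law, a Borel linear subspace has measure $0$ or $1$ for any centered Gaussian measure (see \cite[Section 2.5]{Bogachev}). Applying it to the spaces $\wt V_s$, we see that $\wt\tau$ is $\mu_t$-almost surely equal to a constant $\sigma_0(t)$. In the same way, $\tau$ is $\wt\mu_s$-almost surely equal to a constant $\sigma_1(s)$. By (\ref{norms}), Lemma~\ref{equi} applies to $M\int_0^T\mu_t\dd t$ and $\wt M\int_0^{\wt T}\wt\mu_s\dd s$. Taking $\Theta=\vartheta(\tau,\wt\tau)$ with $\vartheta$ bounded and Borel, we get
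\[
M\int_0^T\vartheta(t,\sigma_0(t))\,n_t(f)\dd t=\wt M\int_0^{\wt T}\vartheta(\sigma_1(s),s)\,\wt n_s(f)\dd s.
\]
So both sides define one measure $m_f$ on $[0,T]\times[0,\wt T]$.

Fix a positive $f_0\in H_0^1(\Omega)$, and let $\Gamma$ be the support of $m_{f_0}$. It is compact and projects onto both intervals. The two sides above give two continuous expressions for the density of $m_f$ with respect to $m_{f_0}$. Therefore
\[
\frac{n_t(f)}{n_t(f_0)}=\frac{\wt n_s(f)}{\wt n_s(f_0)}\quad\mbox{for all }(t,s)\in\Gamma\mbox{ and }f\in H.
\]
By the end of Step 3, both projections are injective on $\Gamma$, and $(0,0)\in\Gamma$. So $\Gamma$ is the graph of an increasing homeomorphism $\sigma$. As $m_f$ is carried by $\Gamma$,
\[
M\int_0^tn_r(f)\dd r=\wt M\int_0^{\sigma(t)}\wt n_s(f)\dd s.
\]
For $f=f_0$ both integrands are continuous and positive, so $\sigma\in C^1[0,T]$ and $\sigma'>0$. Differentiation gives (\ref{prop}).\\

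Step 5. We prove that $T=\wt T$, $M=\wt M$, $\chi=\wt\chi$ a.e., and $\chi S(t)=\chi\wt S(t)$.

Put $\kappa\triangleq\wt M\sigma'/M$. At $t=0$, (\ref{prop}) gives $\chi=\wt\chi$ a.e. and $\kappa(0)=1$. Let $O\triangleq\omega_i\cap\wt\omega_i$, so that $\chi=\chi_O$ a.e. Since $\kappa(t)=n_t(f_0)/\wt n_{\sigma(t)}(f_0)$, we have $\kappa\in H^1(0,T)$. Define
\[
\wh S(t,r)\triangleq\frac{\kappa(t)}{\kappa(r)}\wt S(\sigma(t),\sigma(r)).
\]
The generators of $S$ and $\wh S$ are
\[
A(t)\triangleq\Delta-b(\cdot,t),\qquad
\wh A(t)\triangleq\sigma'(t)\big(\Delta-\wt b(\cdot,\sigma(t))\big)+\kappa'(t)/\kappa(t).
\]
By (\ref{prop}) and the density of the ranges, there are unitary operators $U(t)$ on $L^2(O)$ with
\[
U(t)\chi S(t)=\chi\wh S(t,0),\qquad U(0)=I.
\]
They are strongly continuous at each $t_0$, as one checks on the dense set $\chi S(t_0)H$.

Fix $\alpha,\beta\in C_c^\infty(O)$ and put $w(t)\triangleq\la U(t)\alpha,\beta\ra$. For $r<t$ and $g=S(r)f$, the equation satisfied by $\wh S(\cdot,0)f$ gives
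\[
\la U(t)\chi S(t,r)g,\beta\ra-\la U(r)\chi g,\beta\ra
=\int_r^t\la U(s)\chi S(s,r)g,\wh A(s)\beta\ra\dd s,
\]
because $\wh A(s)\beta$ is supported in $O$. By density this holds for $g=\alpha$. Since $S(t,r)\alpha-\alpha=\int_r^tS(t,s)A(s)\alpha\dd s$, we obtain
\[
w(t)-w(r)=\int_r^t\Big[\la U(s)\chi S(s,r)\alpha,\wh A(s)\beta\ra-\la U(t)\chi S(t,s)A(s)\alpha,\beta\ra\Big]\dd s.
\]
Hence $w$ is absolutely continuous. Divide by $t-r$ and let $t\downarrow r$ at a Lebesgue point of $A(\cdot)\alpha$ and $\wh A(\cdot)\beta$. This gives
\begin{equation}\label{wprime}
w'=\la U\alpha,\wh A\beta\ra-\la UA\alpha,\beta\ra\quad\mbox{a.e. in }(0,T).
\end{equation}
Now exchange the roles of $S$ and $\wh S$, and those of $\alpha$ and $\beta$. This replaces $U$ by $U^{-1}=U^*$ and leaves $w$ unchanged. So we also have
\[
w'=\la U^*\beta,A\alpha\ra-\la U^*\wh A\beta,\alpha\ra,
\]
which is the negative of (\ref{wprime}). Thus $w'=0$, and $U(t)=I$ for all $t$.

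Letting $\alpha,\beta$ run through a countable dense family in (\ref{wprime}), we find that $\wh A(t)=A(t)$ on $C_c^\infty(O)$ for a.e. $t$. Comparing the second order terms gives $\sigma'=1$. So $T=\wt T$, and $\kappa$ is the constant $\wt M/M$, which equals $\kappa(0)=1$. The claim follows.\\

Step 6. We conclude.

Statement (iii) follows from Step 5, (\ref{supp}) and (\ref{duh}). Since solutions are continuous for $t>0$, Step 5 also gives
\begin{equation}\label{agree}
S(t)f=\wt S(t)f\ \mbox{ in }\omega\quad\mbox{for all }f\in H\mbox{ and }t\in[0,T].
\end{equation}
The positive function $S(\cdot)f_0$ thus solves both equations in $\omega\times(0,T)$, so $b=\wt b$ there. If the potentials are independent of $t$, then $S(t)$ and $\wt S(t)$ are self-adjoint. Taking adjoints in (\ref{agree}), we get $S(t)g=\wt S(t)g>0$ in $\Omega$ for $g=\chi_\omega$, so $a=\wt a$. Finally, whenever $a=\wt a$ in $\Omega\times(0,T)$, the equality $y^\circ=\wt y^\circ$ and the injectivity of $S(T)^*$ give $y_0=\wt y_0$.
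\end{proof}

\section{The potential in enclosed regions}

In this section and the next, $z$ is a second space variable, and
\[
P\triangleq\partial_t-\Delta_x+\Delta_z,\qquad q\triangleq\wt b-b.
\]
Let $p_\eps(t,x,z)$ be the kernel of $S(t,t-\eps)$, and put $c_\eps(t,x,z)\triangleq\wt b(x,t)-b(z,t-\eps)$. The first lemma provides a regularized kernel for $\wt S(t)S(t)^{-1}-I$.

\begin{Lemma}\label{kernel}
Assume (\ref{agree}). For each $\eps\in(0,T)$ there is a function
\[
K_\eps\in H^1_{loc}(\eps,T;L^2(\Omega^2))\cap L^2_{loc}(\eps,T;H^2\cap H_0^1(\Omega^2))
\]
which vanishes for $x\in\omega$ and satisfies
\begin{equation}\label{Keq}
(P+c_\eps)K_\eps=-q(x,t)\,p_\eps.
\end{equation}
\end{Lemma}

\begin{proof}
For $r<t$, Lemma~\ref{known}(iii) and (\ref{agree}) give
\[
\|\wt S(t)f\|^2\leq C\int_r^t\|\chi_\omega S(s)f\|^2\dd s\leq C'\|S(r)f\|^2.
\]
So there is a unique bounded operator $B(t,r)$ with $B(t,r)S(r)=\wt S(t)$. By uniqueness,
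\[
B(t,t-\eps)=\wt S(t,t')B(t',r')S(r',t-\eps)\quad\mbox{if }t-\eps<r'<t'<t.
\]
Locally in $t$ we can keep $r'$ and $t'$ fixed. Consider the families $\wt S(t,t')$ and $S(r',t-\eps)^*$. Split off a fixed Hilbert--Schmidt factor from each, and sum the estimate of Lemma~\ref{known}(i) over an orthonormal basis. This shows that they are locally $H^1$ in $t$, and their compositions with the Dirichlet Laplacian are locally $L^2$ in $t$, in the Hilbert--Schmidt norm.

Hence the kernel $B_\eps$ of $B(t,t-\eps)$ is locally $H^1$ in $t$ and lies in the domains of both Dirichlet Laplacians $\Delta_x$ and $\Delta_z$. Expansion in eigenfunctions controls the mixed derivatives, so $B_\eps$ has the stated regularity. The product rule gives $(P+c_\eps)B_\eps=0$. In the same way, $(P+c_\eps-q)p_\eps=0$. Therefore $K_\eps\triangleq B_\eps-p_\eps$ satisfies (\ref{Keq}). By (\ref{agree}) and density, $\chi_\omega B(t,r)=\chi_\omega S(t,r)$, so $K_\eps=0$ for $x\in\omega$.
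\end{proof}

To obtain bounds as $\eps\to0$ we need a Carleman estimate for $P$. It combines the time weight of \cite{FI} with the classical quadratic weight for wave operators. Let $J=(t_1,t_2)$, let $0\leq\gamma<1$, and let $E$ be a compact subset of $\{(x,z):|x|>\gamma|z|\}$. Put
\[
\theta(t)\triangleq\frac1{(t-t_1)(t_2-t)},\quad
\psi\triangleq\frac{|x|^2-\gamma|z|^2}2,\quad
\phi\triangleq\lambda\theta(t)(\psi-\psi_0),
\]
where $\psi_0>\max_E\psi$ is a constant. Below, $\|\cdot\|_2$ is the $L^2$ norm in $(t,x,z)$ with $t\in J$.

\begin{Lemma}\label{carl}
There are $C,\lambda_0>0$ so that
\begin{equation}\label{carleman}
\lambda\|e^\phi\nabla_{x,z}v\|_2^2+\lambda^3\|e^\phi v\|_2^2\leq C\|e^\phi Pv\|_2^2\quad\mbox{for all }\lambda\geq\lambda_0,
\end{equation}
whenever $v$ vanishes for $(x,z)\notin E$ and one of the following holds:
\begin{itemize}
\item[(A)] $v\in L^2(J;H^1(\R^{2d}))$ and $Pv\in L^2(J\times\R^{2d})$;
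\item[(B)] $\gamma=0$ and $v\in H^1(J;L^2(\R^d\times\Omega))\cap L^2(J;H^2\cap H_0^1(\R^d\times\Omega))$.
\end{itemize}
\end{Lemma}

\begin{proof}
In case (A), after mollifying in $(x,z)$ and slightly enlarging $E$, we may assume that $v\in H^1(J;H^2(\R^{2d}))$. Put $s\triangleq\lambda\theta$ and $w\triangleq e^\phi v$. Then $e^\phi Pv=P_+w+P_-w$, where
\begin{align*}
P_+&=-\Delta_x+\Delta_z-V,\qquad V=s^2(|x|^2-\gamma^2|z|^2)+s'(\psi-\psi_0),\\
P_-&=\partial_t+2s\,x\cdot\nabla_x+2\gamma s\,z\cdot\nabla_z+d(1+\gamma)s.
\end{align*}
The operator $P_+$ is symmetric and $P_-$ is skew-symmetric. No boundary terms arise: $w$ decays exponentially at $t_1$ and $t_2$, and in case (B) the operator $P_-$ contains no derivative in $z$. Since $|s'|\leq Cs^2/\lambda$ and $|s''|\leq Cs^3/\lambda^2$, computing $[P_+,P_-]$ gives
\begin{align*}
2\int P_+w\,P_-w&=4\int\Big[s|\nabla_xw|^2-\gamma s|\nabla_zw|^2\\
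&\qquad\qquad+s^3\big(|x|^2-\gamma^3|z|^2+O(\lambda^{-1})\big)w^2\Big].
\end{align*}
Moreover,
\[
\int sw\,P_+w=\int\Big[s|\nabla_xw|^2-s|\nabla_zw|^2-s^3\big(|x|^2-\gamma^2|z|^2+O(\lambda^{-1})\big)w^2\Big].
\]
Subtract $2(1+\gamma)$ times the second identity from the first. As $\gamma|z|<|x|$ on $E$, the right side of the result is at least
\[
\int\Big[2(1-\gamma)s|\nabla_{x,z}w|^2+s^3\big(4(1-\gamma)|x|^2-C\lambda^{-1}\big)w^2\Big].
\]
Its left side is at most
\[
\|e^\phi Pv\|_2^2-\|P_+w\|_2^2+4\|P_+w\|_2\|sw\|_2\leq\|e^\phi Pv\|_2^2+4\|sw\|_2^2.
\]
Since $\min_E|x|>0$ and $\min\theta>0$, for large $\lambda$ we get $\int(s|\nabla_{x,z}w|^2+s^3w^2)\leq C\|e^\phi Pv\|_2^2$. Finally, $e^\phi|\nabla_{x,z}v|\leq|\nabla_{x,z}w|+Cs|w|$, and (\ref{carleman}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
After a translation, $0\notin\overline\Omega$. Fix intervals $J'\Subset J\Subset(0,T)$ and let $\eps$ be small.\\

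Step 1. We estimate the kernel.

Since $K_\eps$ vanishes for $x$ near $\partial D$, the function $v_\eps\triangleq\chi_D(x)K_\eps$ satisfies (B), and $(P+c_\eps)v_\eps=-\chi_Dq\,p_\eps$. We apply (\ref{carleman}) with one value of $\lambda$, large enough to absorb $c_\eps v_\eps$ for all $\eps$. By the Gaussian upper bound for $p_\eps$,
\begin{equation}\label{H1}
\|v_\eps\|_{L^2(J';H^1(\R^{2d}))}\leq C\|p_\eps\|_2\leq C\eps^{-d/4},
\end{equation}
where $v_\eps$ is extended by zero for $z\notin\Omega$.\\

Step 2. We rescale near the diagonal.

For $\zeta\in\R^d$ define
\[
m_\eps(t,x,\zeta)\triangleq\eps^{d/2}v_\eps(t,x,x+\sqrt\eps\,\zeta),\qquad F_\eps\triangleq\eps^{-1/2}\nabla_\zeta m_\eps.
\]
By (\ref{H1}), both are bounded in $L^2(J'\times\R^{2d})$. Along a sequence $\eps\to0$, $F_\eps$ converges weakly to a field $F\in L^2$ with $\partial_{\zeta_j}F_k=\partial_{\zeta_k}F_j$. For each $R>0$,
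\[
\int_{\{|\zeta|<R\}}m_\eps^2\leq4R\,\|m_\eps\|_{L^2}\|\partial_{\zeta_1}m_\eps\|_{L^2}\leq CR\sqrt\eps.
\]
In the region $\sqrt\eps\,|\zeta|<\mathrm{dist}(D,\partial\Omega)$, the equation for $v_\eps$ becomes
\[
(\partial_t-\Delta_x+c_\eps)m_\eps+2\,\mathrm{div}_xF_\eps=-\chi_Dq\;\eps^{d/2}p_\eps(t,x,x+\sqrt\eps\,\zeta),
\]
with $c_\eps$ evaluated at $z=x+\sqrt\eps\,\zeta$. By the maximum principle, the difference between the free and the Dirichlet heat kernels at time $\eps$ tends to zero uniformly on $\overline D\times\Omega$. So, by Lemma~\ref{known}(i), the rescaled kernel on the right tends to $G(\zeta)\triangleq(4\pi)^{-d/2}e^{-|\zeta|^2/4}$, uniformly for $x\in D$ and bounded $\zeta$. Passing to the limit in distributions, we get
\begin{equation}\label{div}
2\,\mathrm{div}_xF=-\chi_D(x)q(x,t)G(\zeta)\quad\mbox{in }J'\times\R^{2d}.
\end{equation}

Step 3. We show that $\chi_Dq=0$.

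Take the Fourier transform in $(x,\zeta)$, with dual variables $(\eta,\xi)$. Since $F$ is curl-free in $\zeta$, the vector $\wh F$ is a multiple of $\xi$. Then (\ref{div}) gives
\[
|\wh F(t,\eta,\xi)|=|\wh{\chi_Dq}(\eta,t)|\,\frac{|\xi|e^{-|\xi|^2}}{2|\eta\cdot\xi|}\quad\mbox{a.e.}
\]
Because $d\geq2$, the last factor is not square integrable in $\xi$ for any $\eta\neq0$. As $\wh F\in L^2$, it follows that $q=0$ a.e. in $D\times J'$, and $J'$ is arbitrary.

If $\Omega\setminus\omega$ is compact, take $D=\{x\in\Omega:\mathrm{dist}(x,\partial\Omega)>\delta\}$ with $\delta$ small. Then $\partial D\subseteq\omega$ and $D\cup\omega=\Omega$, and Step 6 of Section 2 completes the proof.
\end{proof}

\section{The midpoint criterion}

Now $d=1$. By a \emph{quadrant} we mean one of the four open sectors into which two lines of slopes $1$ and $-1$ divide the $(x,z)$-plane.

\begin{Lemma}\label{quad}
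Let $Q$ be a quadrant, $J'$ an open interval and $c\in L^\infty(J'\times Q)$. Suppose that $K\in L^2(J'\times Q)$ solves $(P+c)K=0$ in $J'\times Q$ and vanishes for $(x,z)$ outside a bounded set. Then $K=0$.
\end{Lemma}

\begin{proof}
By translations and the symmetries $x\mapsto-x$ and $(t,x,z)\mapsto(-t,z,x)$, we may assume that $Q=\{x>|z|\}$. Choose $R>1$ so that $K=0$ for $x>R-1$, and put $u\triangleq\int_x^\infty K(t,x',z)\dd x'$. The distribution $Pu+\int_x^\infty cK\dd x'$ is independent of $x$ and vanishes for large $x$. Hence
\[
\partial_xu=-K,\qquad Pu=-\int_x^\infty cK\dd x'\quad\mbox{in }J'\times Q.
\]
For smooth $u$ and a test function $\eta$, integrating $\eta^2u\,Pu$ by parts bounds $\int\eta^2|\partial_zu|^2$ in terms of the local $L^2$ norms of $u$, $\partial_xu$ and $Pu$. By mollification, our $u$ therefore satisfies $\partial_zu\in L^2_{loc}(J'\times Q)$.

Fix $J\Subset J'$ with midpoint $t_0$, and $0<\delta<R^2/4$. Choose $\gamma\in(0,1)$ with $(1-\gamma)R^2<2\delta$. Then $E\triangleq\{0<x\leq R,\ \psi\geq\delta\}$ is a compact subset of $Q$. Let $\varrho$ be smooth, equal to $0$ near $(-\infty,\delta]$ and to $1$ near $[2\delta,\infty)$. The function $v$ equal to $\varrho(\psi)u$ on $E$, and to zero elsewhere, satisfies (A).

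Let $E'\triangleq E\cap\{\psi\geq2\delta\}$. Since $\phi$ increases with $x>0$, on $J\times E'$ we have
\[
\partial_xv=-K,\qquad e^\phi|Pv|\leq\|c\|_\infty\int_x^Re^\phi|K|\dd x',
\]
and the segment of integration lies in $E'$. On $J\times(E\setminus E')$ we have $\phi\leq-\lambda\theta(t_0)(\psi_0-2\delta)$. So (\ref{carleman}) gives
\[
(\lambda-C)\int_{J\times E'}e^{2\phi}K^2\leq Ce^{-2\lambda\theta(t_0)(\psi_0-2\delta)}.
\]
Letting $\lambda\to\infty$, we find that $K=0$ in the part of $J\times E'$ where $\theta(t)(\psi_0-\psi)<\theta(t_0)(\psi_0-2\delta)$. This part is a neighborhood of $\{t_0\}\times\{0<x<R,\ x^2-z^2>4\delta\}$. Since $t_0$ and $\delta$ are arbitrary, $K=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Steps 1--3 prove (i), and Steps 4--5 prove (ii).\\

Step 1. We pass to the limit in the kernel.

For a.e. $(t,z)$, the function $K_\eps(t,\cdot,z)\in H^2(0,L)$ vanishes on $\overline\omega$ together with its derivative. Hence we can cut it off at $l_\pm$ without losing regularity. We consider two cases:
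\begin{itemize}
\item[(a)] $I\triangleq(l_-,l_+)$;
\item[(b)] $0<l_-\leq L/2$ and $I\triangleq(-l_-,l_-)$. Here we first extend $K_\eps$ and $p_\eps$ to be odd in $x$, and $q$ and $c_\eps$ to be even in $x$.
\end{itemize}
In both cases $v_\eps\triangleq\chi_I(x)K_\eps$ has the regularity in (B), and $(P+c_\eps)v_\eps=-\chi_Iq\,p_\eps$. We set $c_\eps=0$ for $x\notin I$.

Let $\Lambda\triangleq(-\partial_z^2)^{1/2}$ on $(0,L)$, with the Dirichlet condition. The operator $\Lambda^{-1}$ commutes with $P$ and is bounded from $L^1(0,L)$ to $L^2(0,L)$, and $\|\partial_z\Lambda^{-1}g\|=\|g\|$. Also $\int_0^Lp_\eps\dd z\leq C$. Fix $J'\Subset J\Subset(0,T)$, and apply (\ref{carleman}) with $\gamma=0$ to $\Lambda^{-1}v_\eps$, after a translation in $x$. The weight does not depend on $z$, so
\[
\lambda\|e^\phi v_\eps\|_2^2\leq C\|e^\phi v_\eps\|_2^2+C.
\]
Thus $v_\eps$ is bounded in $L^2(J'\times\R\times\Omega)$.

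Extend $v_\eps$ and $p_\eps$ to be odd and $2L$-periodic in $z$, and $c_\eps$ to be even and $2L$-periodic. Let $K$ be a weak limit of $v_\eps$ along a sequence $\eps\to0$. The functions $c_\eps$ are uniformly bounded and converge in $L^2_{loc}$ to a bounded function $c$. For $x\in\Omega$, the measures $p_\eps(t,x,z)\dd z$ on $[0,L]$ tend weakly to the Dirac mass at $x$. Hence $K=0$ for $x\notin I$, and in $J'\times\R^2$,
\begin{equation}\label{limit}
(P+c)K=-\chi_Iq\sum_{n\in\mathbb Z}\big[\delta_0(z-x-2nL)-\delta_0(z+x-2nL)\big].
\end{equation}
If we show that $K=0$ for $0<z<L$, then (\ref{limit}) gives $q=0$ a.e. in $I\times J'$.\\

Step 2. We treat case (a).

The right side of (\ref{limit}) vanishes in the quadrants $\{x>|z|\}$ and $\{L-x>|z-L|\}$, and $K$ has bounded support in each. By Lemma~\ref{quad}, $K=0$ in both. They cover $(0,L)^2$ except for the diagonal, so $K=0$.\\

Step 3. We treat case (b).

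The right side of (\ref{limit}) vanishes in the two quadrants forming $\{|x|>|z|\}$. It also vanishes in the two quadrants forming $\{|x|>|z-L|\}$. Indeed, if $|x|\leq l_-\leq L/2$ and $|x|>|z-L|$, then $|x|<z<2L-|x|$. By Lemma~\ref{quad}, $K=0$ in these four quadrants.

Now let $Q\triangleq\{z>|x|\}$ and $K^\flat\triangleq\chi_{\{z<L\}}K$. Since $K$ vanishes near each point $(x,L)$ with $x\neq0$, the distribution $(P+c)K^\flat$ on $J'\times Q$ is supported in $J'\times\{(0,L)\}$. It is odd in $x$, so it suffices to test it against functions $\eta$ that are odd in $x$. Let $\varrho_r$ be a standard cut-off function supported in the disk $B_r$ of radius $r$ about $(0,L)$ and equal to $1$ near its center. As $|\eta|\leq Cr$ on $B_r$, we have $|(P^*+c)(\varrho_r\eta)|\leq C/r$. Therefore
\[
|\la(P+c)K^\flat,\eta\ra|=\Big|\int K^\flat(P^*+c)(\varrho_r\eta)\Big|\leq C\|K\|_{L^2(J'\times B_r)}\to0
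\]
as $r\to0$. So Lemma~\ref{quad} applies to $K^\flat$ in $Q$, and $K=0$ for $0<z<L$.

We have shown that $q=0$ for $l_-<x<l_+$, and for $0<x<l_-$ if $l_-\leq L/2$. The reflection $x\mapsto L-x$ handles $l_+<x<L$ if $l_+\geq L/2$. Together with Step 6 of Section 2, this proves (i).\\

Step 4. We construct a special solution of $PF=0$.

By reflection we may assume that $l_->L/2$. Choose $0<\delta<L/3$ with $R\triangleq L+\delta\leq2l_-$. Consider smooth compactly supported functions $g(t,z)$ on $\R\times[0,\infty)$ satisfying
\begin{equation}\label{gev}
|\partial_t^n\partial_z^kg|\leq C_k^{n+1}(n!)^{3/2}\quad\mbox{for all }n,k\geq0.
\end{equation}
For $x,z\geq0$ put
\[
E_n[g]\triangleq\int_{x+z}^\infty\big(x^2-(s-z)^2\big)^ng(t,s)\dd s,\qquad
F[g]\triangleq-\partial_x\sum_{n\geq0}\frac{E_n[\partial_t^ng]}{4^n(n!)^2}.
\]
Substitute $s=x+z+r$ and use $(n+m)!\leq2^{n+m}n!\,m!$. We see that the series converges with all its derivatives, and that $F[g]$ and its space derivatives obey bounds of the form (\ref{gev}). Direct differentiation gives
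\[
(\partial_x^2-\partial_z^2)E_0=0,\qquad(\partial_x^2-\partial_z^2)E_n=4n^2E_{n-1}\quad(n\geq1).
\]
Hence $PF[g]=0$. Also $F[g](t,0,z)=g(t,z)$, and if $g=0$ for $z\geq r$, then $F[g]=0$ for $x+z\geq r$.

Now take $g\triangleq\eps\,\vartheta(t)g_0(z)$ with $\eps>0$. Here $0\neq\vartheta\in C_c^\infty(0,T)$ is of Gevrey order $3/2$, and $0\neq g_0\in C_c^\infty(L-\delta,L+\delta)$ is nonnegative and even about $L$. Define
\[
g_1(t,z)\triangleq\int_0^\infty g(t,s)F[g](t,s,z)\dd s,\qquad F\triangleq F[g_1]-F[g].
\]
The function $g_1$ satisfies (\ref{gev}) and vanishes for $z\geq2\delta$. Since $2\delta<L-\delta$, we have $g(t,s)F[g_1](t,s,z)=0$. Consequently
\begin{equation}\label{atzero}
g(t,z)+F(t,0,z)+\int_0^\infty g(t,s)F(t,s,z)\dd s=0.
\end{equation}
Moreover, $F=0$ if $x+z\geq R$ or $t\notin\mathrm{supp}\,\vartheta$. We fix $\eps$ so small that $R\sup|F|<1$.\\

Step 5. We construct the potential.

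For each $t$ and each $x\geq0$, the Marchenko equation
\begin{equation}\label{march}
K(t,x,z)+F(t,x,z)+\int_x^\infty K(t,x,s)F(t,s,z)\dd s=0,\quad z\geq x,
\end{equation}
has a unique bounded solution, given by a Neumann series. After shifting $z$ and $s$ by $x$, it is an equation in $C[0,R]$ that depends smoothly on $(t,x)$. So $K$ is smooth in $(t,x)$, and then in all variables by (\ref{march}). It vanishes if $x+z\geq R$ or $t\notin\mathrm{supp}\,\vartheta$. By (\ref{atzero}) and uniqueness, $K(t,0,z)=g(t,z)$. Put
\[
\wt b(x,t)\triangleq-2\frac{\mathrm d}{\mathrm dx}K(t,x,x),\qquad\wt a(x,t)\triangleq\wt b(x,T-t).
\]
If $\Phi$ is smooth and $P\Phi=0$, two integrations by parts give
\begin{equation}\label{ibp}
P\int_x^\infty K(t,x,s)\Phi(t,s,z)\dd s=\int_x^\infty(PK)(t,x,s)\Phi(t,s,z)\dd s-\wt b\,\Phi.
\end{equation}
Apply $P+\wt b$ to (\ref{march}) and use (\ref{ibp}) with $\Phi=F$. Then $(P+\wt b)K$ solves the homogeneous form of (\ref{march}), so it is zero. Using (\ref{ibp}) again, we find that for each solution $\varphi$ of the heat equation on $\R\times(0,T)$,
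\[
\wt\varphi(x,t)\triangleq\varphi(x,t)+\int_x^\infty K(t,x,s)\varphi(s,t)\dd s
\]
solves $(\partial_t-\partial_x^2+\wt b)\wt\varphi=0$ for $x>0$. It equals $\varphi$ for $x\geq R/2$, and for $t$ near $0$ or $T$.

Let $b=0$, and let $\varphi$ be the odd $2L$-periodic extension of $S(\cdot)f$. It is odd about $L$, while $g$ is even about $L$. Thus
\[
\wt\varphi(0,t)=\int_0^\infty g(t,s)\varphi(s,t)\dd s=0,\qquad\wt\varphi(L,t)=\varphi(L,t)=0.
\]
Hence $\wt\varphi=\wt S(\cdot)f$ in $\Omega$. Since $R/2\leq l_-$, we obtain (\ref{agree}), and also $\wt S(T)=S(T)$. By (\ref{duh}), statement (iii) of Theorem~\ref{T1} holds for all $M_1,M_2$ and $y_0$.

It remains to check that $\wt b$, which vanishes for $x\geq R/2$, is not identically zero. Otherwise take $\varphi=1$. Then $\wt\varphi-1$ solves the heat equation for $x>0$ and vanishes for $x\geq R/2$, so it vanishes identically by analyticity in $x$. But its value at $x=0$ is $\eps\,\vartheta(t)\int g_0\not\equiv0$. This contradiction completes the proof.
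\end{proof}

\begin{thebibliography}{99}

\bibitem{AAC} E. Alberola, N. Aroua and P. Caro, The initial-to-final inverse problem for the heat operator, arXiv:2608.17645.

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal., 50 (1973), 10--25.

\bibitem{Bogachev} V. I. Bogachev, Gaussian Measures, American Mathematical Society, 1998.

\bibitem{Colton} D. Colton, Integral operators and reflection principles for parabolic equations in one space variable, J. Differential Equations, 15 (1974), 551--559.

\bibitem{FKU} A. Feizmohammadi, Y. Kian and G. Uhlmann, Partial data inverse problems for reaction-diffusion and heat equations, arXiv:2406.01387.

\bibitem{FK} A. Feizmohammadi and K. Krupchyk, Inverse spectral problems with sparse data and applications to passive imaging on manifolds, arXiv:2507.22723.

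\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Hajek} O. H\'ajek, Identification of control systems by performance, Math. Systems Theory, 5 (1971), 349--352.

\bibitem{Hardin} C. D. Hardin, Isometries on subspaces of $L^p$, Indiana Univ. Math. J., 30 (1981), 449--465.

\bibitem{HO} M. L. J. Hautus and G. J. Olsder, A uniqueness theorem for linear control systems with coinciding reachable sets, SIAM J. Control, 11 (1973), 412--416.

\bibitem{HL} H. Hochstadt and B. Lieberman, An inverse Sturm--Liouville problem with mixed given data, SIAM J. Appl. Math., 34 (1978), 676--680.

\bibitem{Isakov} V. Isakov, Completeness of products of solutions and some inverse problems for PDE, J. Differential Equations, 92 (1991), 305--316.

\bibitem{Kannai} Y. Kannai, Nonexistence for a boundary value problem arising in parabolic theory, Israel J. Math., 71 (1990), 349--351.

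\bibitem{Molloy} T. L. Molloy, J. Inga Charaja, S. Hohmann and T. Perez, Inverse Optimal Control and Inverse Noncooperative Dynamic Game Theory, Springer, 2022.

\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 31 (2014), 477--499.

\bibitem{Ren} K. Ren and M. Kamgarpour, Inverse linear quadratic Gaussian games: constrained setting and transferability, arXiv:2609.29321.

\bibitem{Rudin} W. Rudin, $L^p$-isometries and equimeasurability, Indiana Univ. Math. J., 25 (1976), 215--228.

\bibitem{SDO} T. Shafa, R. Dong and M. Ornik, Identifying single-input linear system dynamics from reachable sets, IEEE Conference on Decision and Control, 2023.

\bibitem{Suzuki} T. Suzuki, Inverse problems for heat equations on compact intervals and on circles, I, J. Math. Soc. Japan, 38 (1986), 39--65.

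\bibitem{WYY} L. Wang, D. Yang and Z. Yu, A game problem for heat equation, arXiv:1802.08412.

\bibitem{ZS} V. E. Zakharov and A. B. Shabat, A scheme for integrating the nonlinear equations of mathematical physics by the method of the inverse scattering problem, I, Funct. Anal. Appl., 8 (1974), 226--235.

\end{thebibliography}

\end{document}
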